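# Reinforcement Learning with Mistake Bounds and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour showed that if a class of strategies has mistake bound $d$, then an $\epsilon$-near-best strategy in any POMDP of horizon $H$ can be found from $(H/\epsilon)^{O(d)}$ trajectories. His algorithm stores almost none of them. We ask how many trajectories are needed by an agent that can store $B$ of them.

We determine the whole trade-off, up to a lower order term in the exponent. For $\epsilon=H^{-\eta}$ and $B=H^s$, the worst case number of trajectories is $H^{\kappa d\pm O(\sqrt d)}$, where
$$\kappa=1+\max_{j\ge1}\frac{\min\{\eta,\ j+2\eta-s\}}{j}.$$
Thus about $(H/\epsilon)^d$ trajectories are necessary until the memory reaches $H/\epsilon$, and after that the exponent descends in infinitely many steps. Every polynomial memory bound costs a factor $(1/\epsilon)^{\Omega(d)}$ compared with unlimited memory. The lower bound holds for fully observable MDPs, adaptive exploration and arbitrary use of the memory.

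## 1 Introduction

An agent that searches for a good strategy in an unknown environment can use a trajectory once and discard it, or it can keep the trajectory and evaluate many strategies on it. Both approaches appear in the first theoretical works on competing with a restricted class of strategies in a Partially Observable Markov Decision Process (POMDP).

Kearns, Mansour and Ng [KMN99] store a number of random trajectories that is exponential in the horizon $H$, and reuse them for the entire class. Mansour [Man99] assumes that the class has an online algorithm with mistake bound $d$, and searches recursively for the mistakes of that algorithm. This replaces $2^H$ by $(H/\epsilon)^{O(d)}$, where $\epsilon$ is the accuracy, and the recursion holds only about $d$ trajectories at a time. The price is that $1/\epsilon$ is raised to a power that grows with $d$, whereas the lower bound of [Man99] is only $\Omega(2^d/\epsilon^2)$. Later work on agnostic policy learning [JLR+23, KLS25, LLS+26] studies finer measures of the class, but does not restrict the memory.

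With unlimited memory this price can be avoided: importance sampling needs only about $H^d/\epsilon^2$ trajectories (see the end of Section 4). It is therefore natural to ask whether the factor $(1/\epsilon)^d$ is the cost of not storing trajectories, and how much memory removes it.

We show that with memory for $B$ trajectories the answer is about $\beta^d$, where
$$\beta=H\cdot\max_{j\ge1}\ \min\Big\{\frac1\epsilon,\ \frac{H^j}{B\epsilon^2}\Big\}^{1/j}\tag{1}$$
and $j$ ranges over the integers. For $\epsilon=H^{-\eta}$ and $B=H^s$ we have $\beta=H^\kappa$. The precise statement is Theorem 5.6.

For example, let $\epsilon=1/H$. Then $\kappa$ takes the following values, and is linear between the listed ranges.

| $s$ | $(0,2]$ | $[2\frac12,3]$ | $[3\frac13,4]$ | $[4\frac14,5]$ | $\cdots$ |
|---|---|---|---|---|---|
| $\kappa$ | $2$ | $3/2$ | $4/3$ | $5/4$ | $\cdots$ |

In general $\kappa\ge1+\eta/\lceil s\rceil$, so no polynomial memory attains the exponent of unlimited memory.

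Formula (1) has a simple explanation. Suppose that, with probability $p$, the online algorithm makes $j$ mistakes on a trajectory of the best strategy. If $p\ll\epsilon$, the agent can ignore this event. If $B\ge H^jp/\epsilon^2$, it can evaluate the event from stored trajectories. Otherwise it can guess the $j$ mistakes together, at a cost of $(H^j/p)^{1/j}$ per mistake. Our algorithm combines these three options. It uses the importance sampling of [KMN99, JLR+23], the device of reversing an online algorithm at chosen steps [BPS09], and sample compression [FW95].

Most of the work goes into showing that no agent does substantially better. Memory lower bounds for learning one of $N$ hypotheses originate with Raz [Raz16], and general methods appear in [Raz17, GRT18]. Garg, Kothari, Liu and Raz [GKLR21] treated labels of bias $\gamma$, and conjectured that for parity the required memory grows like $1/\gamma^2$. This was recently proved [LPN27, NL27], with sample bounds $N^c$ for $c<1/2$. Such a bound is not enough here. We have $N\approx H^{\kappa d}$, so in the example above $\sqrt N$ does not even exceed $H^d$. Dagan and Shamir [DS18] obtain bounds linear in $N$, but for a bias that is polynomially small in $N$.

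We prove that, for a random class, $N^{1-o(1)}$ samples are needed unless the memory can hold nearly enough samples to identify the hypothesis. This remains true when the learner chooses its actions adaptively. From [Raz17, GRT18] we take the ideas of truncating large likelihoods and of showing that each bad memory state is individually unlikely. To reach the exponent $1$, we truncate at all time scales simultaneously, and analyze each scale by a test vector that is built backwards in time.

Section 2 defines the model. Section 3 gives an algorithm that keeps no buffer of trajectories, and Section 4 extends it to general memory bounds. Section 5 proves the lower bound.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Processes

We use the model of [Man99]. There are two actions, $0$ and $1$. The agent can execute an action, and then receives a reward and an observable value. It can also reset the POMDP to its initial state. A trajectory $t$ has $H\ge2$ steps, and its rewards determine a return $\mathrm{ret}(t)\in[0,1]$.

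A strategy maps prefixes of trajectories to actions. We write $\Pr_f$ and $E_f$ for a trajectory generated by $f$, and $V(f)=E_f[\mathrm{ret}(t)]$. Let $\mathcal F$ be a class of deterministic strategies, and let $opt=\sup_{f\in\mathcal F}V(f)$. A strategy $g$, not necessarily in $\mathcal F$, is *$\epsilon$-near-best* if $V(g)\ge opt-\epsilon$.

A strategy is *consistent* with a trajectory, or with a prefix, if it prescribes all the actions in it. Two deterministic strategies that are consistent with a prefix generate it with the same probability.

### 2.2 Mistake bounded algorithms

Let $A$ be a deterministic online algorithm that errs at most $d$ times on any sequence of inputs labeled by a member of $\mathcal F$ [Lit88]. We assume $1\le d\le H$.

A *restriction* $U$ is a sequence of pairs, each consisting of a prefix and an action. The strategy $f_U$ is the hypothesis of $A$ after receiving $U$. (It may be arbitrary if no member of $\mathcal F$ agrees with $U$.) We call $U$ *valid for* $f\in\mathcal F$ if $f$ agrees with all its pairs and $A$ errs on each of them in turn. A valid restriction has length at most $d$.

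### 2.3 Bounded memory

We assume a known encoding that describes the observable values and rewards of one trajectory by $\omega\ge\log H$ bits, and call such a description a *record*. Logarithms are to base two. An agent has *memory $B$* if it carries at most $B\omega$ bits across each reset, and its output is determined by the bits it holds at the end. These bits need not be records, and computation is unrestricted.

Let $n(d,H,\epsilon,B)$ be the least $n$ with the following property. For every class with mistake bound $d$ and every encoding, some agent with memory $B$ generates at most $n$ trajectories and finds an $\epsilon$-near-best strategy with probability $2/3$, in every POMDP that fits the encoding.

Our algorithms access $\mathcal F$ only through $A$. In the lower bound the agent may know $\mathcal F$, and is not charged for a clock or for its random bits.

### 2.4 Concentration bounds

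Besides Hoeffding's inequality we use the following forms of the Bernstein and Chernoff bounds.

**Lemma 2.1** *Let $X$ be a sum of independent variables of mean zero, each bounded by $1$ in absolute value, with total variance at most $\sigma^2$. Then*
$$\Pr[|X|>z]\le2\exp\big(-z^2/(2\sigma^2+2z/3)\big).$$
*In particular, $|X|\le\sqrt{2\sigma^2\lambda}+\lambda$ with probability at least $1-2e^{-\lambda}$. If $Y$ is binomial and $z\ge6E[Y]$, then $\Pr[Y\ge z]\le2^{-z}$.*

## 3 An algorithm without a buffer

We begin with a randomized form of the recursion of [Man99]. It may guess several mistakes from one trajectory, which will matter in the general case.

For a restriction $U$ and a set $T\subseteq[H]$, the strategy $\mathtt{explore}(U,T)$ runs $A$ starting from $U$. At a step outside $T$ it plays the prediction of $A$. At a step in $T$ it plays the opposite action, and appends the current prefix and that action to the restriction.

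Every trajectory $t$ is consistent with $\mathtt{explore}(U,T)$ for exactly one set $T=T_U(t)$. We call $|T_U(t)|$ the *level* of $t$. If $U$ is valid for $f$, then the trajectories of $f$ have level at most $d-|U|$. To *sample level $i$* means to draw a uniform set $T$ of size $i$ and run $\mathtt{explore}(U,T)$.

**Lemma 3.1** *Let $g$ be a deterministic strategy, and let $(T,t)$ be obtained by sampling level $i$. For every bounded function $\psi$,*
$$\binom Hi E\big[\psi(t)\,\mathbf 1\{g\text{ is consistent with }t\}\big]=E_g\big[\psi(t)\,\mathbf 1\{\text{level}=i\}\big].$$
*For $i\ge1$, the probability that $g$ is consistent with $t$ through step $\max T$ is $\Pr_g[\text{level}\ge i]/\binom Hi$.*

**Proof:** Fix $T$. The trajectories consistent with both $g$ and $\mathtt{explore}(U,T)$ are the trajectories of $g$ with $T_U(t)=T$, and both strategies give them the same probability. Summing over $T$ proves the first claim. For the second, apply the same argument to prefixes ending at step $\max T$. The corresponding event for $g$ is that the first $i$ elements of $T_U(t)$ form $T$. □

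Fix thresholds $p_1,\dots,p_d$. We say that $U$ is *settled for* $f$ if it is valid for $f$ and $\Pr_f[\text{level}\ge j]\le p_j$ for all $j\le d$.

The procedure $\mathtt{guess}$ starts with the empty restriction and repeats the following step. It draws $j\ge0$ with probability $2^{-j-1}$. If $j=0$ or $|U|+j>d$, it returns $U$. Otherwise it samples level $j$ and appends the $j$ new pairs to $U$.

**Lemma 3.2** *Let $\beta'\ge1$ satisfy $p_j\ge(H/\beta')^j$ for all $j$. For every $f\in\mathcal F$, the procedure $\mathtt{guess}$ returns a restriction settled for $f$ with probability at least $\frac12(4\beta')^{-d}$.*

**Proof:** We show by induction on $i$ that, starting from a valid $U$ of length $d-i$, the probability is at least $\frac12(4\beta')^{-i}$. If $U$ is settled, it is returned with probability at least $1/2$.

Otherwise $\Pr_f[\text{level}\ge j]>p_j$ for some $j$, and necessarily $j\le i$. This $j$ is drawn with probability at least $4^{-j}$. By Lemma 3.1, the extended restriction is then valid with probability at least $p_j/H^j\ge\beta'^{-j}$. Now apply the inductive hypothesis to $i-j$. □

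Suppose that a trial produces, with probability at least $\pi$, a strategy of value at least $opt-2\epsilon/3$. We run $\lceil2/\pi\rceil$ trials, and estimate the value of each result to within $\epsilon/6$ from $O(\epsilon^{-2}\log(2/\pi))$ fresh trajectories. Only the best result so far is kept. With probability $2/3$ the final one is $\epsilon$-near-best. Replacing each return by a coin with that mean lets us keep the estimates in integer counters. We refer to this as *amplification*.

Take $p_j=\epsilon/3$ and $\beta'=3H/\epsilon$, and choose $f\in\mathcal F$ with $V(f)\ge opt-\epsilon/3$. If $U$ is settled for $f$, then $V(f_U)\ge V(f)-\epsilon/3$, by Lemma 3.1 with $i=0$. A restriction is stored as at most $d$ records with their sets $T$, since the actions can be recomputed using $A$. Amplification gives the following.

**Theorem 3.3** *With memory $O(d\log(H/\epsilon))$, an $\epsilon$-near-best strategy can be found with probability $2/3$ from $(12H/\epsilon)^d\,\epsilon^{-2}\,\mathrm{poly}(d,\log(H/\epsilon))$ trajectories.*

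## 4 General memory bounds

With more memory the guessing can stop earlier. Given $B\ge1$, let $\beta$ be as in (1), and set
$$p_j=\max\{\epsilon/8,\ B\epsilon^2/H^j\}.$$
Then $p_j\ge(H/(8\beta))^j$, so Lemma 3.2 applies with $\beta'=8\beta$. The strategy $f_U$ need no longer be good for a settled $U$, and we add a procedure $\mathtt{improve}(U)$.

If $H>8B\epsilon$, the procedure returns $f_U$. Otherwise let $i^*$ be the largest $i\le d$ with $H^i\le8B\epsilon$. For each $i=0,\dots,i^*$, the procedure samples level $i$ independently $\ell$ times and stores the results. Here
$$\ell=\lceil2^{13}(d+1)^2\lambda B\rceil,\qquad\lambda=c\,d\log(dBH),$$
and $c$ is a large absolute constant.

For a strategy $g$ and $i\ge1$, let $\mu_i(g)$ be the mean of $\mathrm{ret}(t)\mathbf 1\{g\text{ is consistent with }t\}$ when level $i$ is sampled. Let $\mu_0(g)$ be the mean of $\mathrm{ret}(t)\mathbf 1\{g\text{ is not consistent with }t\}$ when level $0$ is sampled. Write $\hat\mu_i(g)$ for the corresponding averages over the stored trajectories. Define
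$$c_i=\binom Hi,\qquad\theta_i=\frac{H^i}{64(d+1)B\epsilon}\le1,$$
$$Score[g]=-(1+\theta_0)\hat\mu_0(g)+\sum_{i=1}^{i^*}(1-\theta_i)\,c_i\,\hat\mu_i(g).$$
The score is a pessimistic estimate of $V(g)-V(f_U)$.

An *extension* is a strategy $f_{UU'}$, where $U'$ is a sequence of at most $d$ pairs, each consisting of a prefix of a stored trajectory and the action taken after it. The procedure returns an extension of highest score. The complete algorithm is given in Figure 1.

**Lemma 4.1** *If $U$ is settled for $f$, then with probability at least $1/2$ the procedure $\mathtt{improve}(U)$ returns a strategy of value at least $V(f)-\epsilon/3$.*

**Proof:** If $H>8B\epsilon$, then $p_1=\epsilon/8$, and the claim follows from Lemma 3.1. Assume otherwise, and let $V'(g)=E_g[\mathrm{ret}(t)\mathbf 1\{\text{level}\le i^*\}]$. By Lemma 3.1,
$$V'(g)-V(f_U)=-\mu_0(g)+\sum_{i=1}^{i^*}c_i\mu_i(g).$$
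Clearly $V'(g)\le V(g)$. Either $i^*=d$ or $p_{i^*+1}=\epsilon/8$, so $V'(f)\ge V(f)-\epsilon/8$. For $1\le i\le i^*$ we have $c_i\mu_i(f)\le p_i=B\epsilon^2/H^i$, and also $\mu_0(f)\le p_1\le B\epsilon^2$. Hence
$$\sum_{i=0}^{i^*}2\theta_ic_i\mu_i(f)\le\epsilon/32.\tag{2}$$

An extension is specified by at most $d$ positions in the stored trajectories, which can be chosen in at most $((d+1)\ell H+1)^d$ ways. Fix the positions and condition on the trajectories that contain them. This fixes the extension $g$, and the other trajectories remain independent. By Lemma 2.1, with probability $1-2e^{-\lambda}$,
$$\ell\,|\hat\mu_i(g)-\mu_i(g)|\le\sqrt{2\ell\mu_i(g)\lambda}+\lambda+d.$$
We take a union bound. With probability $1/2$, for all $i$, for all extensions $g$ and also for $g=f$,
$$|\hat\mu_i(g)-\mu_i(g)|\le\theta_i\mu_i(g)/2+e_i,\qquad e_i=3\lambda/(\theta_i\ell).$$
Omitting the argument $g$, this implies
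$$\mu_i-2\theta_i\mu_i-e_i\le(1-\theta_i)\hat\mu_i\le\mu_i+e_i,$$
$$\mu_0-2e_0\le(1+\theta_0)\hat\mu_0\le\mu_0+2\theta_0\mu_0+2e_0.$$
The choice of $\ell$ gives $2\sum_ic_ie_i\le\epsilon/16$. Together with (2), we obtain for every extension $g$
$$Score[g]\le V'(g)-V(f_U)+\frac{\epsilon}{16},\qquad Score[f]\ge V'(f)-V(f_U)-\frac{3\epsilon}{32}.$$

It remains to find an extension that scores at least as much as $f$. Start from $U$. As long as the current hypothesis contradicts an action in a stored trajectory that is consistent with $f$, append that pair. The restriction remains valid for $f$, so this stops within $d$ steps. The resulting extension is consistent with every stored trajectory with which $f$ is consistent. Since returns are nonnegative, its score is at least $Score[f]$.

The returned strategy therefore has value at least $V(f)-\epsilon/8-3\epsilon/32-\epsilon/16\ge V(f)-\epsilon/3$. □

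By Lemmas 3.2 and 4.1, a call to $\mathtt{guess}$ followed by $\mathtt{improve}$ is a trial with $\pi=\frac14(32\beta)^{-d}$. Amplification gives our upper bound.

**Theorem 4.2** *Let $\mathcal F$ have mistake bound $d$, and let $B\ge1$. For some $L=\mathrm{poly}(d,\log(BH/\epsilon))$, the algorithm of Figure 1 has memory $BL$, generates at most $(32\beta)^d(B+\epsilon^{-2})L$ trajectories, and finds an $\epsilon$-near-best strategy with probability $2/3$. Its output is a hypothesis of $A$.*

For $B=H^d/\epsilon^2$ all the thresholds are at least $1$, and the empty restriction is settled. No guessing is then needed, so $H^dL/\epsilon^2$ trajectories suffice when memory is unlimited.

## 5 Lower Bounds

We first prove a lower bound for a guessing game, and then embed the game in an MDP.

### 5.1 A guessing game

There are $N$ *candidates*, $q$ *labels*, and a set of *contexts* $X=\{0,1\}^b\times\{0,1\}^b$. The first half of a context is its *tag*. A known table assigns a label $G_a(x)\in[q]$ to each candidate $a$ and context $x$. Define vectors in $\mathbb R^N$ by
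$$\phi_{x,y}(a)=\mathbf 1\{G_a(x)=y\}-1/q\quad(y\in[q]),\qquad\phi_{x,\perp}=0.$$
Products of vectors are taken coordinatewise.

A candidate $a$ is chosen uniformly and hidden. In each round the player sees a fresh uniform context $x$, chooses $y\in[q]\cup\{\perp\}$, and receives a sign $\xi=\pm1$ of mean $\gamma\phi_{x,y}(a)$. We call $(x,y,\xi)$ a *move*. Its *likelihood vector* is $1+\gamma\xi\phi_{x,y}$.

The player keeps $S$ bits between rounds. Its final state determines a rule, possibly randomized, that maps a context $x$ to a choice $y$. The player *wins* if $E[\phi_{x,y}(a)]\ge1/(4q)$ when the rule is applied to a uniform context.

Let $\Lambda=q/\gamma^2$. Up to a logarithmic factor, this many rounds suffice with unlimited memory. Let $k=S+3$. We assume that, for an integer $r\ge1$ and a number $R$ larger than a sufficiently large absolute constant,
$$\gamma\le R^{-3},\qquad\Lambda\le R^r,\qquad k\le\Lambda/R^4,\qquad N\ge\Lambda^{2r+1},\qquad b=\lceil10r\log N\rceil\le R.\tag{3}$$
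In particular $\Lambda\ge qR^6$ and $q+1\le N\le2^{b/10}$.

We need two properties of the table. A context $x$ is *$m$-exceptional* for a vector $u$ if $|\langle u,\phi_{x,y}\rangle|>R\sqrt m$ for some $y$.

For a set $E$ of moves and a candidate $a$, write
$$P(z)=\prod_{(x,y,\xi)\in E}\big(1+z\gamma\xi\phi_{x,y}(a)\big)=\sum_iP_iz^i.$$
We call $a$ *tame* for $E$ if $|P_i|\le eR^{-i}$ for all $i\ge1$. In that case
$$|P(1)-1|\le3/R,\qquad\Big|P(1)-\sum_{i\le r}P_i\Big|\le3R^{-r-1}.\tag{4}$$

**Lemma 5.1** *With probability at least $3/4$, a uniformly random table has the following properties.*

*(i) For every $m\in[N]$ and every $u\in[-4,4]^N$ with at most $m$ nonzero coordinates, at most $N^2$ contexts are $m$-exceptional for $u$.*

*(ii) For every set of at most $k$ moves with distinct contexts, all but at most $k$ candidates are tame.*

**Proof:** For (i), round $u$ towards zero to a vector $u'$ of multiples of $1/N$. This changes each inner product by at most $1\le R\sqrt m/2$. Fix $u'$ and $m$. By Hoeffding's inequality, a given $x$ has $\max_y|\langle u',\phi_{x,y}\rangle|>R\sqrt m/2$ with probability at most $2qe^{-R^2/32}\le|X|^{-2}$. Distinct contexts are independent, so the probability of $N^2$ such contexts is at most $|X|^{-N^2}$. There are at most $N(8N+1)^N$ pairs $(m,u')$, so (i) fails with probability less than $1/8$.

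For (ii), fix $E$ and $a$. The variables $\phi_{x,y}(a)$ of the moves in $E$ are independent, with mean zero and variance at most $1/q$. Put $\zeta=1/(2R\gamma)$. By (3), $\zeta\ge R^2/2$ and $k/q\le4\zeta^2/R^2$.

By Lemma 2.1, except with probability $3e^{-R^2/10}$, we have $|\sum_E\xi\phi_{x,y}(a)|\le\zeta$, and at most $2\zeta^2$ moves satisfy $G_a(x)=y$. The latter gives $\sum_E\phi_{x,y}(a)^2\le2\zeta^2+k/q^2\le4\zeta^2$. For complex $w$ we have $|1+w|\le\exp(\mathrm{Re}\,w+|w|^2/2)$. So on the circle $|z|=R$,
$$|P(z)|\le\exp(R\gamma\zeta+2R^2\gamma^2\zeta^2)=e.$$
By Cauchy's estimate, $a$ is tame.

Distinct candidates are independent, and there are at most $2^{4bk}$ sets $E$. Hence (ii) fails with probability at most $(2^{4b}\cdot3Ne^{-R^2/10})^k<1/8$. □

### 5.2 Truncating the likelihood ratios

Fix a table as in Lemma 5.1 and a deterministic player. Assume that the number of rounds $n$ is a power of two, with $n\le2N/\Lambda^{2r+1}$. We condition on the tags of all the rounds, and assume that they are distinct. The context $x_t$ of round $t$ is then uniform among $2^b$ contexts, and no context can occur twice.

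Let $v_t$ be the state of the player after round $t$. Let $\phi_t=\phi_{x_t,y_t}$ and $L_t=1+\gamma\xi_t\phi_t$. We write $\Pr_0$ and $E_0$ for the experiment in which all signs are fair. In this experiment the variables $x_t$ and $\xi_t$ are all independent. When the hidden candidate is $a$, the play has density $\prod_tL_t(a)$ with respect to $\Pr_0$.

A *block* is a dyadic interval of rounds. Put $\alpha=6/R$. Since $\log n\le R/10$, we have $(1+\alpha)^{\log n+2}\le2$.

We define when a block *drops* a candidate, by induction on its length. For a block $I$ and states $u,v$, let
$$\rho_I(u,v;a)=E_0\Big[\mathbf 1\{\text{no proper sub-block of }I\text{ drops }a\}\prod_{t\in I}L_t(a)\ \Big|\ I\text{ starts in }u\text{ and ends in }v\Big].$$
The block $I$ drops $a$ if $\rho_I(u,v;a)>1+\alpha$ for the states $u,v$ in which it actually starts and ends. Dropping is only a tool of the analysis, and does not affect the play.

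Given the states at the endpoints of consecutive blocks, the plays inside these blocks are independent under $\Pr_0$. Therefore, for consecutive blocks $I_1,\dots,I_i$,
$$E_0\Big[\prod_{l=1}^i\Big(\mathbf 1\{\text{no block contained in }I_l\text{ drops }a\}\prod_{t\in I_l}L_t(a)\Big)\ \Big|\ \text{endpoint states}\Big]\le(1+\alpha)^i.\tag{5}$$
Applying this to the two halves of $I$ gives $\rho_I\le(1+\alpha)^2$. The same bound holds for a block of length one, because $\gamma\le\alpha$.

The main lemma says that, except on rare transitions, the number of candidates that a block drops is at most proportional to its length.

**Lemma 5.2** *Let $I$ be a block of length $\tau$, and let $m=\tau\lceil\Lambda^{2r}\rceil$. Suppose that $\Pr_0[I\text{ ends in }v\mid I\text{ starts in }u]\ge2^{-S}/N$. Then fewer than $m$ candidates have $\rho_I(u,v;a)>1+\alpha$.*

**Proof:** Suppose that $D$ is a set of $m$ such candidates. Number the rounds of $I$ from $1$ to $\tau$, and take $\Pr_0$ to start in $u$. Let $Q$ denote $\Pr_0$ conditioned on $v_\tau=v$.

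*Step 1: weights.* For $t<\tau$, split the first $t$ rounds into blocks according to the binary expansion of $t$. Let $\sigma_t$ be the list of states at their endpoints, with $\sigma_0=u$. Let $\sigma_\tau=(u,v_\tau)$. Then $\sigma_t$ is a function of $(\sigma_{t-1},x_t,\xi_t)$. Define
$$w_t(a)=E_0\Big[\mathbf 1\{\text{no proper sub-block of }I\text{ within the first }t\text{ rounds drops }a\}\prod_{i\le t}L_i(a)\ \Big|\ \sigma_t\Big].$$
We have $w_0=1$ and $w_\tau=\rho_I(u,v_\tau;\cdot)$, and (5) gives $0\le w_t\le2$. The indicator can only decrease with $t$. Conditioning first on $(\sigma_{t-1},x_t,\xi_t)$, we get
$$w_t\le E_0[w_{t-1}L_t\mid\sigma_t].\tag{6}$$

*Step 2: a test vector.* We select rounds from last to first. Let $J_t$ be the set of selected rounds after $t$, so that $J_\tau=\emptyset$. Write $\phi_T=\prod_{i\in T}\phi_i$. Round $t$ is selected if $|J_t|<k$ and there is a set $T\subseteq J_t$, with $|T|\le r$, such that $x_t$ is $m$-exceptional for $\mathbf 1_Dw_{t-1}\phi_T$. We call such a $T$, which may be empty, a *witness* for $t$.

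Let $g_t(a)=\prod_{i\in J_t}L_i(a)$ if $a\in D$ and $a$ is tame for the moves of $J_t$. Let $g_t(a)=0$ otherwise. Thus $g_\tau=\mathbf 1_D$, and $0\le g_t\le1+3/R\le2$.

Both $g_t$ and the event $v_\tau=v$ are determined by $\sigma_t$ and the pairs $(x_i,\xi_i)$ with $i>t$. Under $\Pr_0$ these pairs are independent of the first $t$ rounds. Hence (6) implies
$$E_Q\langle g_t,w_t\rangle\le E_Q\langle g_tL_t,w_{t-1}\rangle.$$
If $t$ is selected, then $g_tL_t\le g_{t-1}$, except at the at most $k$ candidates that are not tame for $J_{t-1}$. In this case
$$\langle g_tL_t,w_{t-1}\rangle\le\langle g_{t-1},w_{t-1}\rangle+8k.$$
If $t$ is not selected, then $g_{t-1}=g_t$, and
$$\langle g_tL_t,w_{t-1}\rangle=\langle g_{t-1},w_{t-1}\rangle+\xi_t\Delta_t,\qquad\Delta_t=\gamma\langle g_tw_{t-1},\phi_t\rangle.$$
Summing over $t$, we obtain
$$(1+\alpha)m<E_Q\langle g_\tau,w_\tau\rangle\le(1+3/R)m+8k^2+E_Q[\Sigma],\qquad\Sigma=\sum_{t\notin J_0}\xi_t\Delta_t.\tag{7}$$

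*Step 3: few rounds are selected.* We claim that $\Pr_0[|J_0|=k]\le N^{-k}$.

If $|J_0|=k$, choose a witness for each selected round. Color the selected rounds from last to first with $r+1$ colors, so that no round has the color of a member of its witness. Some color class contains a set $J'$ of $k'=\lceil k/(r+1)\rceil$ rounds. The witnesses of these rounds are disjoint from $J'$.

We take a union bound over $J'$, its witnesses, and the choices $y_i$ in the rounds of the witnesses. There are at most $N^{(3r+1)k'}$ possibilities. Fix one, and condition on all the signs and on all the contexts outside $J'$.

For $t\in J'$ with witness $T$, the vector $\phi_T$, computed with the fixed choices $y_i$, is now constant. The vector $w_{t-1}$ depends only on the earlier contexts of $J'$. By Lemma 5.1(i), given those contexts, $x_t$ is $m$-exceptional for $\mathbf 1_Dw_{t-1}\phi_T$ with probability at most $N^2/2^b$. The total probability is therefore at most
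$$(N^{3r+3}/2^b)^{k'}\le N^{-(r+1)k'}\le N^{-k}.$$

*Step 4: the other rounds contribute little.* Suppose that $|J_0|<k$ and that $t$ is not selected. Then $t$ has no witness.

Expand the product that defines $g_t$ as $\sum_{T\subseteq J_t}\pm\gamma^{|T|}\phi_T$. At most $k^r$ terms have $|T|\le r$. Each contributes at most $R\sqrt m+2k$ to $|\langle g_tw_{t-1},\phi_t\rangle|$, where $2k$ accounts for the candidates that are not tame. By (4), the remaining terms together contribute at most $6R^{-r-1}m$. By (3) we have $k^r\le\sqrt m/R^{4r}$ and $2k\le\sqrt m$. It follows that
$$|\Delta_t|\le m/R^r.\tag{8}$$

The vector $g_t$ depends on later rounds, so we take another union bound. A *script* is a set $J$ of fewer than $k$ rounds together with a move for each. There are at most $2^{5bk}$ scripts. Fix one, and compute $g_t$ from it, so that $g_t$ is a constant vector. Let $\Delta'_t=\Delta_t$ if $t\notin J$ and (8) holds, and let $\Delta'_t=0$ otherwise.

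Given the first $t-1$ rounds, Lemma 5.1(i) applies to $g_tw_{t-1}$, and shows that the conditional mean of $\Delta_t^2$ is at most
$$R^2m+16m^2N^2/2^b\le2R^2m.$$
The sign $\xi_t$ is fair, and independent of $x_t$ and of the earlier rounds. Since $\cosh z\le1+z^2$ for $|z|\le1$,
$$E_0\big[\exp(\xi_t\Delta'_tR^r/m)\mid\text{first }t-1\text{ rounds}\big]\le1+2R^{2r+2}/m\le1+1/\tau.$$
By Markov's inequality,
$$\Pr\nolimits_0\Big[\sum_t\xi_t\Delta'_t>m/R\Big]\le\exp(1-R^{r-1})\le\exp(1-kR^3).$$
When $|J_0|<k$, the sum for the actual script equals $\Sigma$. Therefore
$$\Pr\nolimits_0[\,|J_0|<k\text{ and }\Sigma>m/R\,]\le2^{5bk}\exp(1-kR^3)\le N^{-k}.$$

*Step 5: conclusion.* By Steps 3 and 4,
$$Q[\Sigma>m/R]\le2N^{-k}\cdot2^SN\le2/N^2.$$
We always have $\Sigma\le4\tau m$, so $E_Q[\Sigma]\le m/R+8m/N\le2m/R$. Also $8k^2\le m/R$. The right side of (7) is thus at most $(1+6/R)m=(1+\alpha)m$, a contradiction. □

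**Lemma 5.3** *Assume (3), and fix a table as in Lemma 5.1. Every player with $S$ bits that plays at most $N/\Lambda^{2r+1}$ rounds wins with probability less than $1/2$.*

**Proof:** Fix the random bits of the player, and pad the number of rounds to a power of two. Two tags coincide with probability at most $n^2/2^b\le1/N$. The tags are independent of the hidden candidate, so we may condition on distinct tags as above.

Given its starting state, a block ends in a state excluded by Lemma 5.2 with $\Pr_0$-probability at most $1/N$. Hence, under $\Pr_0$, a block of length $\tau$ drops at most $\tau\lceil\Lambda^{2r}\rceil+1\le2\tau\Lambda^{2r}$ candidates in expectation.

Let the hidden candidate be $a$. If some block drops $a$, consider the earliest round at which such a block ends, and let $I$ be the shortest such block ending there. Then $a$ is dropped by no block before $I$ and by no proper sub-block of $I$. The rounds before $I$ form at most $\log n$ blocks. We use the density $\prod_tL_t(a)$ and condition on the endpoint states. By (5) and the bound on $\rho_I$, the probability that a given block is this $I$ is at most $2\Pr_0[I\text{ drops }a]$.

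Averaging over $a$ and summing over the blocks, the hidden candidate is dropped with probability at most
$$\frac2N\cdot2\Lambda^{2r}\cdot n(\log n+1)\le\frac{8R}\Lambda.$$

Next, suppose that a rule wins for a set $D$ of $m\ge1$ candidates. By Lemma 5.1(i),
$$\frac m{4q}\le E\langle\mathbf 1_D,\phi_{x,y}\rangle\le R\sqrt m+\frac{mN^2}{|X|}.$$
Thus $m\le(8qR)^2\le\Lambda^2$. Apply (5) to the block of all rounds. The probability of winning while the hidden candidate is not dropped is at most $(1+\alpha)\Lambda^2/N\le2/\Lambda$.

The three probabilities sum to less than $1/2$. □

### 5.3 From the game to an MDP

Fix $\eta,s>0$, and let $\epsilon=H^{-\eta}$ and $B=H^s$. Let $j$ attain the maximum in the definition of $\kappa$, and put $\mu=\min\{\eta,j+2\eta-s\}$. Then $\mu>0$ and $\kappa=1+\mu/j$. Implicit constants now depend only on $\eta$ and $s$. We take $d$ large in terms of these, and then $H$ large in terms of $d$. Set
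$$R=H^{1/\sqrt d},\qquad h=\Big\lfloor\frac{H-1}j\Big\rfloor,\qquad q=\Big\lceil\frac{h^jH^\mu}{R^6}\Big\rceil,\qquad p=\frac{h^j}q,\qquad\gamma=\frac{8\epsilon}p,$$
$$r=\lceil(j+2\eta)\sqrt d\,\rceil,\qquad d'=d-\lceil3\log d\rceil,\qquad N=\lfloor q^{(d'-1)/j}\rfloor,$$
and take $b$ as in (3). Since $6/\sqrt d<\mu$, we have $p\le1$, and we identify $[h]^j$ with a subset of $[q]$. Direct calculation gives
$$\gamma=O(R^{-6}),\qquad\Lambda=\Theta(H^{j+2\eta-\mu}R^6),\qquad N=H^{\kappa d-O(\sqrt d)},\qquad b=O(d^{3/2}\log H).\tag{9}$$

Given a table, we define an MDP $M_a$ for each candidate $a$. The first action leads to a uniformly random context $x$. It is followed by $j$ groups of $h$ steps. The state, which the agent observes, consists of:

- the context $x$;
- the current group $i$ and the position $c$ in it;
- for each group, the position of the first action $1$ played in it so far, if any.

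If every group contains an action $1$, let $y\in[h]^j$ list these positions. Otherwise let $y=\perp$. The last action of the last group pays $1$ with probability $(1+\gamma\phi_{x,y}(a))/2$, and leads to a terminal state. All other rewards are $0$. A record consists of $x$, the positions and the final reward, so $\omega=O(b)$.

The strategy $f_a$ plays $1$ in a state with triple $(x,i,c)$ if $G_a(x)\in[h]^j$ and the $i$th coordinate of $G_a(x)$ is $c$. In all other states it plays $0$. Let $\mathcal F=\{f_a:a\in[N]\}$.

**Lemma 5.4** *With probability $1-o(1)$ over a random table, $\mathcal F$ has mistake bound at most $d$, and each $f_a$ has value at least $1/2+2\epsilon$ in $M_a$.*

**Proof:** Fix $d'$ distinct triples $(x,i,c)$. If two of them share $x$ and $i$, no strategy in $\mathcal F$ plays $1$ on both. Otherwise, consider a context that occurs in $l\le j$ of the triples. A given $f_a$ plays $1$ on these $l$ triples with probability $ph^{-l}\le q^{-l/j}$. Hence it plays $1$ on all $d'$ triples with probability at most $q^{-d'/j}$.

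The probability that at least $d^3$ candidates do so is at most $(Nq^{-d'/j})^{d^3}\le h^{-d^3}$. There are at most $(|X|H)^d=H^{O(d^{5/2})}$ sets of triples. So, with probability $1-o(1)$, this happens for none of them.

The online algorithm first predicts $1$ only on triples that it has already seen labeled $1$. Each mistake reveals a new such triple. After $d'$ mistakes fewer than $d^3$ candidates remain, and the algorithm switches to the halving algorithm [Lit88]. It makes at most $d'+3\log d\le d$ mistakes.

By Hoeffding's inequality, with probability $1-o(1)$ every $a$ has $G_a(x)\in[h]^j$ for at least a $3p/4$ fraction of the contexts. The value of $f_a$ in $M_a$ is then at least
$$\frac12+\frac\gamma2\Big(1-\frac1q\Big)\frac{3p}4\ge\frac12+\frac{\gamma p}4=\frac12+2\epsilon.\qquad\square$$

**Theorem 5.5** *Let $\eta,s>0$, let $d$ be sufficiently large, and let $H$ be sufficiently large in terms of $d$. There are a class of deterministic policies with mistake bound at most $d$, and a family of MDPs with records of $O(d^{3/2}\log H)$ bits, with the following property. Any agent with memory $H^s$ that finds an $H^{-\eta}$-near-best strategy with probability $1/2$ in each of these MDPs needs $H^{\kappa d-O(\sqrt d)}$ trajectories.*

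**Proof:** Put $S=\lceil H^s\omega\rceil$. By (9), $\Lambda=\Omega(H^sR^6)$ and $\Lambda\le H^{j+2\eta}\le R^r$. Also $\Lambda^{2r+1}=H^{O(\sqrt d)}\le N$, and $b,\omega\le R$. Thus (3) holds. Fix a table that satisfies both Lemma 5.1 and Lemma 5.4.

Before the final reward, everything that the agent sees in a trajectory is determined by $x$ and by its own actions. Each trajectory is therefore one round of the game, and the agent is a player with $S$ bits. A trajectory that is cut short by a reset is a round with $y=\perp$ whose sign is ignored.

The output strategy defines a rule, and its value in $M_a$ is $\frac12+\frac\gamma2E[\phi_{x,y}(a)]$. If the strategy is $\epsilon$-near-best, Lemma 5.4 gives
$$E[\phi_{x,y}(a)]\ge2\epsilon/\gamma=p/4\ge1/(4q),$$
so the player wins. By Lemma 5.3, the agent needs more than $N/\Lambda^{2r+1}=H^{\kappa d-O(\sqrt d)}$ trajectories. □

For the matching upper bound, apply Theorem 4.2 with $B=H^s/\mathrm{poly}(d,\log H)$. The memory is then at most $H^s$, and $\beta=H^{\kappa+o(1)}$. This gives our main result.

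**Theorem 5.6** *For all $\eta,s>0$ there is a constant $C$ such that, for every $d\ge C$ and all sufficiently large $H$,*
$$H^{\kappa d-C\sqrt d}\ \le\ n(d,H,H^{-\eta},H^s)\ \le\ H^{\kappa d+C},\qquad\kappa=1+\max_{j\ge1}\frac{\min\{\eta,\ j+2\eta-s\}}j.$$

Two questions remain open. We do not know whether the term $C\sqrt d$ can be replaced by a constant. Also, the online algorithm in Lemma 5.4 uses hypotheses outside $\mathcal F$. We have not determined the exponent when $A$ is required to keep its hypotheses in $\mathcal F$, as it is in the upper bound theorems of [Man99].

---

Repeat steps 1–3 for $\lceil8(32\beta)^d\rceil$ trials, and output the strategy kept at the end.

1. ($\mathtt{guess}$) Start with the empty restriction $U$. Draw $j\ge0$ with probability $2^{-j-1}$. If $j=0$ or $|U|+j>d$, go to step 2. Otherwise sample level $j$, append the $j$ new pairs to $U$, and draw again.

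2. ($\mathtt{improve}$) If $H>8B\epsilon$, let $g=f_U$. Otherwise store $\ell$ samples of each level $0,\dots,i^*$, and let $g$ be an extension of highest score. Erase the samples that are not needed to describe $g$.

3. Estimate $V(g)$ to within $\epsilon/6$ from fresh trajectories. Keep $g$ if its estimate is the highest so far.

Figure 1: The algorithm for memory parameter $B$.
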